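\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\vec{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rlin}{R_{\mathrm{RLC}}}
\newcommand{\Rrc}{R_{\mathrm{RC}}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\newcommand{\Rpar}{R_{\oplus}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\leg}[1]{\bigl(\tfrac{#1}{p}\bigr)}

\begin{document}
\title{Threshold Rates of Binary Random Linear Codes:\\ All or Nothing at the Johnson Radius}
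\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact threshold rate for $(\rho,L)$-list-decoding of binary random linear codes, for every sufficiently large $L$ and every radius $\rho$ outside a window of width $o(1/\sqrt L)$ around the Johnson radius $\frac12(1-1/\sqrt L)$. Exact formulas were previously available for very small lists, and close to radius $1/2$ the tradeoff was understood only up to constant factors.

Below the window, the threshold equals the rate of expurgated random codes, with one exception. When $L\equiv2\pmod 4$ and $L(1-2\rho)^2$ is less than about $1.70$, lists that sum to zero appear slightly earlier, and we compute their threshold exactly as well. Above the window the threshold is zero, although the expurgated rate is still positive just beyond it. After rescaling, the threshold therefore has a jump at the Johnson radius.

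For large binary lists, this locates the boundary of validity of two conjectures: that random linear codes beat uniformly random codes (Resch and Yuan), and that they match expurgated random codes (Resch, Yuan and Zhang).
\end{abstract}

\section{Introduction}

A binary \emph{code} is a set $\cC\subseteq\F_2^n$, and it is \emph{linear} if it is a subspace. We measure its \emph{rate} in nats, as $\frac1n\ln|\cC|$. The code is \emph{$(\rho,L)$-list-decodable} if every Hamming ball of radius $\rho n$ holds fewer than $L$ codewords. As $L$ grows, the best possible rate tends to the capacity $R_0=\ln2-h(\rho)$, where $h$ is the binary entropy function in nats. For a given $L$ the best rate is unknown, and random constructions serve as the benchmark.

\paragraph{Random Ensembles of Codes.} Three constructions are standard. One can take a uniformly random code (RC). One can \emph{expurgate} such a code, deleting a word from every offending list. Or one can take a random linear code (RLC), that is, a uniformly random subspace. Write $\Rrc$ and $\Rlin$ for the \emph{threshold rates} of the first and third: the suprema of the rates at which they are $(\rho,L)$-list-decodable with high probability as $n\to\infty$.

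The first two constructions are understood. Throughout the paper we put
\[
 \eta=1-2\rho,\qquad s=L\eta^2,\qquad Z_L(\lambda)=\E\,e^{\lambda|x_1+\dots+x_L|},
\]
where the $x_i$ are independent uniform signs. Expurgation gives Blinovsky's bound \cite{Bli86,RYZ22},
\begin{equation}\label{eq:rex}
 \Rex=\frac1{L-1}\max_{\lambda\ge0}\bigl(\lambda\eta L-\ln Z_L(\lambda)\bigr),
\end{equation}
and $\Rrc=\frac{L-1}{L}\Rex$ \cite{GMR22}. Linear codes are harder to analyze, since the words of a list may satisfy any pattern of linear relations.

Resch and Yuan \cite{RY22} conjectured that $\Rlin>\Rrc$. Resch, Yuan and Zhang \cite{RYZ22} recorded the sharper conjecture that $\Rlin=\Rex$. The latter is true for $L=2$, where it is the Gilbert--Varshamov bound, and for $L=3$ \cite{GMR22}. For $L=4$, the inequality $\Rlin\ge\Rex$ is shown in \cite{RY22} by enumerating the possible relations. In this work we compute $\Rlin$ for all large $L$.

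\subsection{Our Results}

\paragraph{The Threshold Rate.} The answer involves one more quantity. For even $L\ge4$, define $Z_L^\oplus$ in the same way as $Z_L$, but conditioned on $x_1x_2\cdots x_L=1$, and let
\begin{equation}\label{eq:rpar}
 \Rpar=\frac1{L-2}\max_{\lambda\ge0}\bigl(\lambda\eta L-\ln Z^\oplus_L(\lambda)\bigr).
\end{equation}
The value $s=1$ corresponds to $\rho=\frac12(1-1/\sqrt L)$. This is the radius that the Johnson bound gives for a code of relative distance $1/2$, and we call it the \emph{Johnson radius}.

\begin{theorem}[Threshold Rate of Binary Random Linear Codes]\label{thm:main}
For every $\delta>0$ there is an $L_0$ such that the following holds for all $L\ge L_0$ and all $\rho\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $s\ge1+\delta$, then
\[
 \Rlin=\begin{cases}\Rex&\text{if }L\not\equiv2\pmod4,\\ \min\{\Rex,\Rpar\}&\text{if }L\equiv2\pmod4.\end{cases}
\]
\item[(ii)] If $s\le1-\delta$, then $\Rlin=0$. In fact, every $(\rho,L)$-list-decodable binary linear code has dimension bounded in terms of $L$ and $\delta$.
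\end{enumerate}
\end{theorem}

The equality in (i) has no error term, and $L_0$ does not depend on $\rho$. The two parts do not meet continuously. For fixed $s>2/\pi$, the product $L\Rex$ tends to a positive limit $r(s)$, with $r(1)\approx0.051$. So $L\Rlin$ tends to $r(s)$ for $s>1$ and to $0$ for $s<1$.

In particular we obtain the sharp constant for the list size of linear codes at high noise. As $\eta\to0$, lists of size $(1+o(1))/\eta^2$ suffice for an RLC of rate $0.05\,\eta^2$, and no family of binary linear codes of positive rate has a smaller leading constant.

\paragraph{When Linear is Best.} Comparing the formulas tells us where the two conjectures hold.

\begin{corollary}[Comparison of the Ensembles]\label{cor:compare}
There are constants $s_1\approx1.33$ and $s_2\approx1.70$ such that, for every $\delta>0$ and all $L$ sufficiently large in terms of $\delta$, the following holds.
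\begin{enumerate}
\item[(a)] Let $s_*=s_1$ if $L\equiv2\pmod4$, and $s_*=1$ otherwise. Then $\Rlin>\Rrc$ if $s\ge s_*+\delta$, and $\Rlin<\Rrc$ if $2/\pi+\delta\le s\le s_*-\delta$.
\item[(b)] Let $s_*=s_2$ if $L\equiv2\pmod4$, and $s_*=1$ otherwise. Then $\Rlin=\Rex$ if $s\ge s_*+\delta$, and $\Rlin<\Rex$ if $2/\pi+\delta\le s\le s_*-\delta$.
\end{enumerate}
\end{corollary}

For $s\le2/\pi-\delta$ and large $L$ there are no codes of positive rate at all \cite{Bli86}. One direction of Theorem~\ref{thm:main}(i) does not need $L$ to be large.

\begin{theorem}[Upper Bound for Every List Size]\label{thm:upper}
For all $L\ge3$ and $\rho\in(0,1/2)$ we have $\Rlin\le\Rex$. If $L$ is even, then also $\Rlin\le\Rpar$.
\end{theorem}

For $L=4$ this shows that the bound of \cite{RY22} is tight, which answers the binary part of the first open problem there. All our upper bounds hold in the strong sense: above the stated rate, an RLC fails to be list-decodable with high probability.

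\subsection{Techniques}

We work in the framework of Mosheiff, Resch, Ron-Zewi, Silas and Wootters \cite{MRRSW20}. It expresses $\Rlin$ as a minimum, over row distributions of bad lists, of a maximum over subspaces of linear forms.

\paragraph{Upper Bounds.} Since entropy is submodular, there is a unique largest maximizing subspace. This is the argument familiar from principal partitions and Harder--Narasimhan filtrations. For a symmetric distribution that subspace is permutation invariant, which leaves almost no candidates and proves Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:main}(ii) we need a bounded function with $L$ Fourier coefficients that are all at least $(1-o(1))/\sqrt L$. When $L$ is a power of $4$, a classical Maiorana--McFarland type identity provides one. To reach every $L$ we control the phases of Gauss sums by passing to extension fields, an idea we take from Schmidt's work on the Patterson--Wiedemann conjecture \cite{Sch19}.

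\paragraph{Lower Bound.} Most of the work lies in showing that no other pattern of relations helps. Let $j$ be the number of independent affine relations in a bad list that appears at rate $\Rex$.

We first show that $j=o(1/\eta^2)$. When $s$ is bounded, we condition on $o(L)$ linear forms, in the spirit of pinning lemmas for random linear systems \cite{ACGM20}, so that the rest of the list becomes Gaussian. A Gaussian inequality, valid for $s>1$, then forces almost full rank. When $s\to\infty$, we recast the potential argument of \cite{GHSZ02,LW21} as an entropy inequality and study its near-equality cases.

We then show that each remaining relation costs order $\eta^2$ and gains only $o(\eta^2)$. The one exception is the relation involving the whole list. When $L\equiv2\pmod4$ it rules out ties in the coordinatewise majority vote, and this gain is of the same order as the cost. In both steps, heavy tails are controlled by Maurey's sampling method, as in work on restricted isometries \cite{CGV13,HR16}.

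\subsection{Related Work}

\paragraph{Near Capacity.} After the work of Zyablov and Pinsker \cite{ZP81} and of Guruswami, H{\aa}stad and Kopparty \cite{GHK11}, Li and Wootters \cite{LW21} built on \cite{GHSZ02} to prove $\Rlin\ge R_0-h(\rho)/(L-O(1))$. Guruswami et al.\ \cite{GLM22} gave a matching bound for fixed $\rho$ and large $L$. Yuan and Zhu \cite{YZ26} and Silas \cite{Sil26} recently found the leading constant over every fixed field. Silas confines the list size to two consecutive values when $\rho$ is fixed and the gap to capacity is small enough. For fixed $\rho$, Theorem~\ref{thm:main} sharpens the binary results only in lower-order terms. It changes the leading term when $s$ is bounded. For example, the bound of \cite{LW21} is asymptotically vacuous for $s<2\ln2$.

\paragraph{High Noise.} Improving on \cite{CGV13}, Wootters \cite{Woo13} showed that binary RLCs of rate $\Omega(\eta^2)$ have lists of size $O(1/\eta^2)$. Theorem~\ref{thm:main} gives the whole limiting tradeoff between the two implied constants.

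\paragraph{Growing Alphabets.} Kumar and Mon \cite{KM26} showed that a gap to capacity of $O(q/L)$ suffices over $\F_q$ at every radius. Epelbaum, Leonov and Mosheiff \cite{ELM26} showed that RLCs can be much worse than uniformly random codes when $q$ grows polynomially with $L$. The conjectures above were thus known to fail over large alphabets. The lists in \cite{ELM26} are built from scalar multiples of codewords, and have no binary counterpart.

\subsection{Open Problems}
\begin{itemize}
\item Determine $\Rlin$ inside the window $s=1+o(1)$, which our results leave open.
\item Our proof uses compactness and gives no value for $L_0$. Does $\Rlin=\Rex$ hold for every $L$ once $s\ge2$?
\item Find the analogue of Theorem~\ref{thm:main} over a fixed field $\F_q$, and for average-radius list-decoding.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} sets up the framework. Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:main}(ii). Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(i), and Section~\ref{sec:compare} proves Corollary~\ref{cor:compare}. The Gaussian inequality is proved in Appendix~\ref{app:gauss}.

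\section{Preliminaries}\label{sec:prelim}

\paragraph{Miscellaneous Notations.} We identify bits with signs by $b\mapsto(-1)^b$. The span of a set $\Gamma$ is $\spn\Gamma$, and $\cE_k\le\F_2^k$ is the subspace of even-weight vectors. A \emph{circuit} is a minimal linearly dependent set. We write $T_k$ for a sum of $k$ independent uniform signs, and abbreviate $h=h(\rho)$.

Let $G$ be a standard Gaussian, with density $\phi$ and distribution function $\Phi$. Put
\[
 \psi=\phi/\Phi,\qquad f(t)=\ln\E e^{t|G|}=t^2/2+\ln(2\Phi(t)).
\]
Then $f'=t+\psi$ and $\psi'=-\psi\cdot(t+\psi)$. The function $\psi$ is decreasing and convex \cite{Sam53}. For $s>2/\pi$, let $t_s>0$ solve $f'(t_s)=\sqrt s$, and let $r(s)=t_s\sqrt s-f(t_s)>0$.

\subsection{Information-Theoretic Concepts}

We use Pinsker's inequality and the variational inequality for relative entropy,
\begin{equation}\label{eq:dv}
 \E_PF\le\KL(P\|Q)+\ln\E_Qe^F .
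\end{equation}
A \emph{character} of an $\F_2$-space $W$ is a family of signs $(x_w)_{w\in W}$ with $x_{v+w}=x_vx_w$. Given a random character $x$ and a subspace $V\le W$, let $x_V$ be the restriction of $x$ to $V$, and put
\[
 D(V)=\dim V\cdot\ln2-H(x_V).
\]
This is the relative entropy of $x_V$ with respect to a uniform character. By submodularity of entropy,
\begin{equation}\label{eq:super}
 D(V+V')+D(V\cap V')\ge D(V)+D(V').
\end{equation}
The subscript $U$ in $\Pr_U$ and $\E_U$ means that $x$ is replaced by a uniform character. Under $U$ the variables $x_w$ are orthonormal.

\subsection{Thresholds}

The \emph{type} of a list of $L$ words is the empirical distribution of the rows of the $n\times L$ matrix that they form. A distribution $\tau$ on $\{\pm1\}^L$ is \emph{bad} if no two coordinates of $x\sim\tau$ are almost surely equal, and $x$ can be coupled with a sign $y$ so that $\E[yx_i]\ge\eta$ for all $i$. It is \emph{strictly bad} if these inequalities can be made strict. Any $L$ distinct words in a ball of radius $\rho n$ have a bad type. Define
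\[
 R(\tau)=\max_A\Bigl(\ln2-\frac{H(A\tau)}{\dim(A\tau)}\Bigr).
\]
Here $A$ ranges over $\F_2$-linear maps for which $\dim(A\tau)$, the dimension of the span of the support of $A\tau$, is positive.

\begin{theorem}[\cite{MRRSW20}; see {\cite[Theorem 2.5]{GLM22}}]\label{thm:mrrsw}
Fix $L$. An RLC of rate $R$ contains a list of type $\tau$ with probability $O(e^{-n(R(\tau)-R)})$. If $\tau$ is fixed and $R>R(\tau)$, then with high probability it contains a list whose type is $\tau$ up to rounding.
\end{theorem}

Thus $\Rlin\le R(\tau)$ for every strictly bad $\tau$. There are only polynomially many types of length $n$, so also $\Rlin\ge\inf R(\tau)$, the infimum being over bad $\tau$. For the lower bound we use a coordinate-free description of bad types.

\begin{definition}[Configuration]
A \emph{configuration of rate $R$} consists of an $\F_2$-space $W$, a hyperplane $W_0$, a spanning set $\Lambda\subseteq W\setminus W_0$ of size $L$, a random character $x$ of $W$ and a random sign $y$, such that
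\[
 \E[yx_a]\ge\eta\quad\text{for all }a\in\Lambda,\qquad D(V)\le R\dim(V\cap W_0)\quad\text{for all }V\le W.
\]
For $\Gamma\subseteq\Lambda$ we write
\[
 S_\Gamma=\sum_{a\in\Gamma}x_a,\qquad \Sigma(\Gamma)=\sum_{a\in\Gamma}a,\qquad j(\Gamma)=|\Gamma|-\dim\spn\Gamma .
\]
The \emph{corank} of the configuration is $j=j(\Lambda)$.
\end{definition}

Every bad $\tau$ yields a configuration of rate $R(\tau)$. To see this, multiply $y$ and all coordinates of $x\sim\tau$ by one independent uniform sign. View $x$ as a character of $\F_2^L$, and let $W$ be the quotient by $\{u:x_u=1\text{ a.s.}\}$, a subspace of $\cE_L$. Let $W_0$ and $\Lambda$ be the images of $\cE_L$ and of the unit vectors. The extra sign does not affect $x_{W_0}$, so $D(V)\le R(\tau)\dim V$ for $V\le W_0$. It also ensures that $D(V)=D(V\cap W_0)$ for every $V$.

In any configuration, \eqref{eq:dv} gives, for $\lambda\ge0$,
\begin{equation}\label{eq:basic}
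 \lambda\eta L\le\lambda\E|S_\Lambda|\le D(W)+\ln\E_Ue^{\lambda|S_\Lambda|}.
\end{equation}

\paragraph{Estimates for the Expurgated Rate.} Let $e_1,\dots,e_k$ be independent signs of mean $\eta$, let $y$ be an independent uniform sign, and put $x_i=ye_i$ and $\gamma_k=H(y\mid x)$. For this distribution,
\begin{equation}\label{eq:product}
 D(\cE_k)=D(\F_2^k)=kR_0-\ln2+\gamma_k=(k-1)R_0-(h-\gamma_k).
\end{equation}
The bounds $2p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ give
\begin{equation}\label{eq:gamma}
 h\ge(1-\eta^2)/2,\qquad\gamma_k\le(1-\eta^2)^{k/2}.
\end{equation}

\begin{lemma}\label{lem:asymp}
\begin{enumerate}
\item[(a)] We have $\Rex=R_0-(h-\gamma)/(L-1)$ for some $\gamma\in[0,\gamma_L]$.
\item[(b)] If $s\to\infty$ and $\eta\to0$, then $\Rex\sim\eta^2/2$, and the maximizer in \eqref{eq:rex} satisfies $\lambda\sim\eta$.
\item[(c)] If $L\to\infty$ and $s\to s_\infty\in(2/\pi,\infty)$, then $L\Rex$ and $L\Rpar$ tend to $r(s_\infty)$. The maximizers in \eqref{eq:rex} and \eqref{eq:rpar} satisfy $\lambda\sqrt L\to t_{s_\infty}$.
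\end{enumerate}
\end{lemma}
\begin{proof}
We have $\cosh^L\lambda\le Z_L(\lambda)\le2\cosh^L\lambda$ and $\max_\lambda(\lambda\eta-\ln\cosh\lambda)=R_0$. This gives $\gamma\ge0$. Applying \eqref{eq:dv} to the distribution in \eqref{eq:product} gives $\gamma\le\gamma_L$. In (b), $R_0\sim\eta^2/2$ and $1/L=o(\eta^2)$. The maximizer satisfies $\lambda\eta-\ln\cosh\lambda\ge R_0-(\ln2)/L$, which forces $\lambda\sim\eta$. For (c), the central limit theorem and the subgaussian tails of $T_L$ show that the convex functions $\ln Z_L(t/\sqrt L)$ converge to the strictly convex function $f(t)$. The same holds for $Z_L^\oplus$, as the first $L-1$ signs remain independent.
\end{proof}

\section{Upper Bounds on the Threshold Rate}\label{sec:upper}

\subsection{Symmetric Types}

\begin{lemma}\label{lem:sym}
Let $k\ge3$, and let $x$ be a random character of $\F_2^k$ whose law is invariant under permutations of the coordinates.
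\begin{enumerate}
\item[(a)] If $k$ is odd, or if $|\E[x_1\cdots x_k]|\le|\E[x_1x_2]|$, then $V=\cE_k$ maximizes $D(V)/\dim V$ over nonzero $V\le\cE_k$.
\item[(b)] If $k$ is even and $x_1\cdots x_k=1$ almost surely, then the same conclusion holds with $\cE_k/\spn\one$ in place of $\cE_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the maximum. The function $D(V)-\mu\dim V$ is nonpositive, so by \eqref{eq:super} the subspaces on which it vanishes are closed under sums. The largest of them, $V^*$, is nonzero and permutation invariant. Suppose that it contains a vector other than $0$ and $\one$. Adding that vector to its image under a suitable transposition gives a vector of weight two, and so $V^*$ is the whole space. This proves (b). In (a), the remaining possibility is that $k$ is even and $V^*=\spn\one$. The hypothesis then says that a line spanned by a vector of weight two also attains the maximum, a contradiction.
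\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $S=x_1+\dots+x_L$, and let $\tau_\lambda$ have density $e^{\lambda|S|}/Z_L(\lambda)$ with respect to the uniform distribution. Take $\lambda$ larger than the maximizer $\lambda^*$ in \eqref{eq:rex}, so that $\E|S|>\eta L$. If $y$ is the majority, with ties broken at random, then $\E[yx_i]=\E|S|/L>\eta$. Hence $\tau_\lambda$ is strictly bad.

The quantity $\E_U[x_1x_2e^{\lambda|S|}\mid x_3,\dots,x_L]$ is a second difference of a convex function, so it is nonnegative. It follows that $|\E[x_1\cdots x_L]|\le\E[x_1x_2]$ under $\tau_\lambda$. Also $D(V)=D(V\cap\cE_L)$, because $\tau_\lambda$ is invariant under negation. Lemma~\ref{lem:sym}(a) now gives
\[
 R(\tau_\lambda)=\frac{D(\F_2^L)}{L-1}=\frac{\lambda\E|S|-\ln Z_L(\lambda)}{L-1},
\]
which tends to $\Rex$ as $\lambda\downarrow\lambda^*$. For $\Rpar$, tilt the uniform distribution on $\{x:x_1\cdots x_L=1\}$ in the same way and use Lemma~\ref{lem:sym}(b).
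\end{proof}

\subsection{Beyond the Johnson Radius}

A \emph{pattern} of size $M$ and correlation $c$ consists of $M$ distinct characters of a finite $\F_2$-space $X$ and a function $y:X\to[-1,1]$ whose correlation with each of them, under the uniform measure, is at least $c$. Its \emph{quality} is $c\sqrt M$. Under tensor products, sizes and qualities multiply.

\begin{lemma}\label{lem:pattern}
As $L\to\infty$, there are patterns of size $L$ and quality $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a pattern on $\F_2^d$ of size $L$ and correlation $c=(1-\delta/4)/\sqrt L$. Then $c-\eta\ge\delta/(4\sqrt L)$. Let $\eps=\delta^2/(64L^2)$, and let $\cC$ be a linear code of dimension at least $d+1+1/\eps$.

Each coordinate is a linear functional on $\cC$. While some nonzero functional occurs in more than $\eps n$ coordinates, replace $\cC$ by its kernel. This stops within $1/\eps$ steps, since each step creates more than $\eps n$ new zero coordinates.

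Now choose $d$ independent uniform codewords, and let $z_i\in\F_2^d$ collect their $i$th coordinates. Evaluating the characters of the pattern at $z_1,\dots,z_n$ gives $L$ codewords. With probability at least $1/2$ the $d$ words are linearly independent, and then the $L$ codewords are distinct. At a nonzero coordinate $i$, let the center be a random sign of mean $y(z_i)$. At zero coordinates let it be $+1$.

At nonzero coordinates the $z_i$ are uniform, and two of them are independent if their functionals differ. So the correlation of each codeword with the center has mean at least $c$ and variance at most $\eps$. By Chebyshev's inequality, all $L$ correlations are at least $\eta$ with probability at least $3/4$. Hence $\cC$ is not $(\rho,L)$-list-decodable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
In a field of characteristic two, write $\chi(z)=(-1)^{\mathrm{Tr}\,z}$.

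\paragraph{Step 1: powers of four.} Let $X=\F_Q^3$ with $Q=2^k$. Take the characters $\chi(uz_1+vz_2+uvz_3)$ for $u,v\in\F_Q$. Let $y=\chi(z_1z_2/z_3)$ if $z_3\ne0$, and $y=0$ otherwise. For fixed $z_3\neq0$, the product of $y$ with such a character is $\chi((z_1+vz_3)(z_2+uz_3)/z_3)$, which has mean $1/Q$. This pattern has size $4^k$ and quality $1-2^{-k}$.

\paragraph{Step 2: Gauss sums.} Let $p\equiv7\pmod8$ be prime. We construct a pattern of quality at least $1-2/p$ and size $(Q_p-1)/p$, where $Q_p$ is a power of $4$.

Let $q=2^k$, where $k$ is the order of $2$ modulo $p$. For a character $\omega$ of $\F_q^*$ of order $p$, and for $c\in\F_p^*$, let $g_c=-\sum_{z\ne0}\omega(z)^c\chi(z)\in\mathbb Z[\zeta_p]$. Then $|g_c|=\sqrt q$, and the automorphism $\zeta_p\mapsto\zeta_p^b$ sends $g_c$ to $g_{bc}$. We use two classical theorems \cite[Chapters 11 and 14]{IR90}.
\begin{itemize}
\item (Stickelberger.) For a suitable prime above $2$, the valuation of $g_c$ is $\nu(c)=\sum_{i=0}^{k-1}\{2^ic/p\}$ for all $c$, and that of $q$ is $k$. Braces denote fractional parts.
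\item (Hasse--Davenport.) Over $\F_{q^N}$, with $\omega$ composed with the norm, the corresponding quantity is $g_c^N$.
\end{itemize}
Put $\xi_c=g_c^2/q$, and suppose that $\prod_c\xi_c^{n_c}=1$ for some integers $n_c$. Applying the automorphisms and taking valuations gives $\sum_cn_c(2\nu(bc)-k)=0$ for every $b\in\F_p^*$. Multiply by the Legendre symbol $\leg b$ and sum over $b$. Since $\leg2=1$, we obtain
\[
 \Bigl(\sum_cn_c\leg c\Bigr)\cdot\frac{2k}p\sum_{b=1}^{p-1}b\leg b=0 .
\]
The last sum has the parity of $p(p-1)/2$, so it is odd. Hence $\sum_cn_c\leg c=0$. The point with coordinates $\mathrm i\leg c=\mathrm i^{(c/p)}$ therefore satisfies every multiplicative relation that $(\xi_c)$ does. By Kronecker's theorem, $\xi_c^N\to\mathrm i\leg c$ for all $c$ along some sequence $N\to\infty$.

Let $X=\F_Q$ with $Q=q^{2N}$, and let $H$ be the subgroup of index $p$ in $\F_Q^*$. Take the characters $\chi(az)$ for $a\in H$, let $S(z)$ be their sum, and let $y=\operatorname{sgn}S$. As $y$ is invariant under multiplication by $H$, every correlation equals $\E|S|/|H|$. For $z\notin H\cup\{0\}$, and with $\omega$ lifted to $\F_Q$,
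\[
 \frac{|S(z)|}{\sqrt Q}=\frac1p\Bigl|\frac1{\sqrt Q}+\sum_c\xi_c^N\,\overline{\omega(z)}^{\,c}\Bigr|
 =\frac1p\Bigl|\sum_c\leg c\overline{\omega(z)}^{\,c}\Bigr|+o(1)=\frac1{\sqrt p}+o(1).
\]
So the quality $\E|S|/\sqrt{|H|}$ is at least $1-2/p$ for a suitable $N$.

\paragraph{Step 3: all sizes.} Fix a small $\eps>0$. By the prime number theorem for progressions, there is $P\ge1/\eps$ such that $[z,(1+\eps)z]$ contains a prime $p\equiv7\pmod8$ for all $z\ge P$. Given $L$, choose $\ell$ so that $z=4^\ell/((1+\eps)^2L)$ lies in $[P,4P)$, and take such a prime. Only finitely many primes arise, so $Q_p$ stays bounded as $L\to\infty$. Tensor the pattern from Step 2 with the pattern of size $4^\ell/Q_p$ from Step 1. The product has size $(1-1/Q_p)4^\ell/p\in[L,(1+\eps)^2L]$ and quality at least $1-2\eps-o(1)$. Keeping $L$ of its characters leaves quality at least $1-3\eps-o(1)$.
\end{proof}

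\section{Lower Bound on the Threshold Rate}\label{sec:lower}

Throughout this section we consider a sequence of parameters $(L,\rho)$ with
\[
 L\to\infty,\qquad s\to s_\infty\in(1,\infty],
\]
and all asymptotic notation refers to this sequence. We put $R=\Rex$, and $t=t_{s_\infty}$ when $s_\infty<\infty$. By Lemma~\ref{lem:asymp}, if $\eta\to0$ then $R=\Theta(\eta^2)$.

The next three lemmas concern any sequence of configurations of rate $R$. The first two say that the corank $j$ is small.

\begin{lemma}\label{lem:window}
If $s_\infty<\infty$, then $j=o(L)$.
\end{lemma}

\begin{lemma}\label{lem:far}
If $s_\infty=\infty$, then $j\eta^2\to0$. Moreover, for large $L$ we have $j=0$ whenever $\eta\ge L^{-1/4}$.
\end{lemma}

The third bounds what a small number of relations can gain. Its proof also shows that, for any fixed $t>0$, even $L\to\infty$ and $\lambda\sqrt L\to t$,
\begin{equation}\label{eq:parity}
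 \ln Z_L^\oplus(\lambda)=\ln Z_L(\lambda)-\cos(\pi L/2)\,\frac{t\psi(t)}L+o(1/L).
\end{equation}

\begin{lemma}\label{lem:few}
Suppose that $\eta\le L^{-1/4}$, $j\ge1$ and $j\eta^2\to0$. Let $\lambda\sim\eta$ if $s_\infty=\infty$, and let $\lambda\sqrt L\to t$ otherwise. Then
\[
 \lambda\eta L\le D(W)+\ln Z_L(\lambda)+\Xi+o(j\eta^2),
\]
where $\Xi=-\cos(\pi L/2)\,t\psi(t)/L$ if $s_\infty<\infty$ and $\Sigma(\Lambda)=0$, and $\Xi=0$ otherwise.
\end{lemma}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $R_*=\min\{\Rex,\Rpar\}$ if $s_\infty<\infty$ and $L\equiv2\pmod4$, and let $R_*=\Rex$ otherwise. We show that
\begin{equation}\label{eq:goal}
 \Rlin=R_*\quad\text{for all large $L$ in the sequence.}
\end{equation}
This suffices. Any sequence of counterexamples has a subsequence of the kind considered here, and when $s_\infty=\infty$ and $L$ is even, \eqref{eq:goal} and Theorem~\ref{thm:upper} give $\min\{\Rex,\Rpar\}=\Rex$.

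Suppose that \eqref{eq:goal} fails. By Theorem~\ref{thm:upper}, along a subsequence there are bad types with $R(\tau)<R_*$. They yield configurations of rate $R$ with
\begin{equation}\label{eq:contra}
 D(W)<(L-1-j)R_* .
\end{equation}
If $j=0$, then \eqref{eq:basic} gives $(L-1)\Rex\le D(W)$, contradicting \eqref{eq:contra}. So $j\ge1$. By Lemmas~\ref{lem:window} and~\ref{lem:far}, the hypotheses of Lemma~\ref{lem:few} hold. Pass to a subsequence on which one of the following cases always occurs.

\paragraph{Case 1: $\Xi\le0$.} Take the maximizer $\lambda$ in \eqref{eq:rex}. Lemma~\ref{lem:few} and \eqref{eq:contra} give $j\Rex\le o(j\eta^2)$. This contradicts $\Rex=\Theta(\eta^2)$.

\paragraph{Case 2: $\Xi>0$.} Here $s_\infty<\infty$, $L\equiv2\pmod4$ and $\Sigma(\Lambda)=0$. Take the maximizer $\lambda$ in \eqref{eq:rpar}. If $j=1$, then $\Sigma(\Lambda)=0$ is the only relation, and \eqref{eq:basic} gives $(L-2)\Rpar\le D(W)$, contradicting \eqref{eq:contra}. So $j\ge2$. Lemma~\ref{lem:few} and \eqref{eq:parity} give $(L-2)\Rpar\le D(W)+o(j\eta^2)$. Hence $(j-1)R_*\le o(j\eta^2)$, which contradicts $R_*=\Theta(\eta^2)$.
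\end{proof}

\subsection{A Tail Bound}

All three proofs need to pass from uniform characters to the character of the configuration. The following lemma allows this, whatever relations $\Gamma$ satisfies.

\begin{lemma}\label{lem:tail}
Let $\Gamma\subseteq\Lambda$ have size $m\ge1$. For $0<\eps\le1/4$ and $z>0$,
\begin{equation}\label{eq:tail}
 \Pr[|S_\Gamma|\ge z]\le(1+\eps)\Pr\nolimits_U[|S_\Gamma|\ge(1-2\eps)z]+O_\eps\bigl((m\sqrt R/z)^{3/2}\bigr).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] For $K>0$ we have $\E(|S_\Gamma|/\sqrt m-K)_+=O(K^{-1}+(mR)^{3/4}K^{-1/2})$, with an absolute implied constant.
\item[(b)] If $mR\to0$ and $K$ is fixed, then $\E\min\{S_\Gamma^2,K|S_\Gamma|/\sqrt R\}\le(1+o(1))m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta=Rm^2/z^2$. We may assume that $z\le m$ and $\zeta\le1/e$. Sample $N=\lceil2\eps^{-2}(m/z)^2\ln(1/\zeta)\rceil$ elements $a_i\in\Gamma$ independently and uniformly, and let $\tilde S=\frac mN\sum_ix_{a_i}$. For each fixed $x$, Hoeffding's inequality gives $\Pr[|\tilde S-S_\Gamma|>\eps z]\le2\zeta$.

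For each fixed sample, the event $\mathcal A=\{|\tilde S|\ge(1-\eps)z\}$ depends only on the restriction of $x$ to a subspace of dimension at most $N$. Applying \eqref{eq:dv} to $\eps$ times its indicator gives
\[
 \eps\Pr[\mathcal A]\le RN+(e^\eps-1)\Pr\nolimits_U[\mathcal A].
\]
Divide by $\eps$ and average over the sample. This proves \eqref{eq:tail}, with error $O_\eps(\zeta\ln(1/\zeta))=O_\eps(\zeta^{3/4})$.

For (a), take $\eps=1/4$ and integrate over $z\ge K\sqrt m$, using $\E_US_\Gamma^2=m$ and Chebyshev's inequality. For (b), integrate against $2\min\{z,K/\sqrt R\}\,dz$. The result is at most $(1+O(\eps))m+O_{\eps,K}(m\sqrt{mR})$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

In this subsection we write $s$ for $s_\infty$, and $r=r(s)$. The following claim is where the Johnson radius enters the lower bound. It is proved in Appendix~\ref{app:gauss}.

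\begin{claim}\label{cl:gauss}
Let $s>1$, $t=t_s$, $A=\sqrt s/(2t)$ and $C=f(t)-At^2$. Then $C>0$, and there is a $B$ with $0<B<s/(4C)$ such that
\[
 \ln\E e^{|uG+v|}\le C+Au^2+Bv^2\qquad\text{for all real }u,v.
\]
\end{claim}

Note that $At^2=t\sqrt s/2=r+C$.

\paragraph{Step 1: choosing a small subspace.} Fix an integer $k\ge2$, and let $M=k^k$. Start with $V=0$. Suppose that there are $v\notin V$ and $M$ pairwise disjoint subsets of $\Lambda$, each of size at most $k$ and each with sum congruent to $v$ modulo $V$. Then replace $V$ by $V+\spn v$, and repeat for as long as possible.

To bound the number of steps, let $J$ contain each element of $\Lambda$ independently with probability $1/k$. Initially $\E\dim(V+\spn J)\le L/k$. A step does not change $V+\spn J$ if $J$ contains one of the $M$ subsets. So it increases the expectation by at most $(1-k^{-k})^M<1/2$. Hence the final subspace satisfies $\dim V\le L/k+\frac12\dim V$, that is, $\dim V\le2L/k$.

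\paragraph{Step 2: a conditional central limit theorem.} Fix a complement of $V$, and let $\bar\Lambda$ be the projection of $\Lambda\setminus V$ to it. Then
\[
 S_{\Lambda\setminus V}=\sum_{c\in\bar\Lambda}w_cx_c,\qquad\text{where }w_c=\sum_{v\in V:\ c+v\in\Lambda}x_v .
\]
The stopping rule, applied to singletons, gives $|w_c|<M$.

Each $c\in\bar\Lambda$ lies in $O_k(1)$ circuits of $\bar\Lambda$ of size at most $k$. Otherwise the Erd\H os--Rado sunflower lemma gives $M$ such circuits that are disjoint outside a common kernel containing $c$. The kernel is a nonempty proper subset of a circuit, so its sum is nonzero. All $M$ petals have this same sum, contrary to the stopping rule. So there are $O_k(L)$ circuits of size at most $k$ in all.

Put
\[
 X=S_{\Lambda\setminus V}/\sqrt L,\qquad Y=S_{\Lambda\cap V}/\sqrt L,\qquad\sigma^2=\frac1L\sum_cw_c^2 .
\]
For $i\le k$, the moment $\E_U[X^i\mid x_V]$ is $L^{-i/2}$ times the sum of $w_{c_1}\cdots w_{c_i}$ over tuples with $c_1+\dots+c_i=0$. Such a tuple splits into equal pairs and circuits, and circuits have size at least three. A tuple that needs a circuit has at most $(i-1)/2$ parts, so there are $O_k(L^{(i-1)/2})$ of these. Summing over the pairings gives
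\[
 \E_U[X^i\mid x_V]=\sigma^i\,\E G^i+O_k(L^{-1/2}).
\]

\paragraph{Step 3: passing to the limit.} Let $k\to\infty$ so slowly that these errors tend to zero. Then $\dim V=o(L)$, and so $D(V)\to0$. Along a subsequence, $|\Lambda\cap V|/L\to\beta$ and $\dim W/L\to\alpha$, where $\alpha\le1-\beta$. It suffices to show that $\alpha=1$ for every such subsequence.

We have $\E_UY^2\to\beta$ and $\E_U\sigma^2=\E_UX^2\to1-\beta$. So along a further subsequence, the law of $(Y,\sigma,X)$ under $U$ converges to a law $Q$ with $\E_QY^2\le\beta$ and $\E_Q\sigma^2\le1-\beta$. By the method of moments, under $Q$ the conditional law of $X$ given $(Y,\sigma)$ is that of $\sigma G$.

Under the law of the configuration, $X$ and $Y$ are uniformly integrable by Lemma~\ref{lem:tail}(a). By Pinsker's inequality, $x_V$ is within $o(1)$ of uniform in total variation. We may therefore assume that the law of $(Y,\sigma,X)$ converges to a law $P$ that has the same $(Y,\sigma)$-marginal as $Q$. Data processing and lower semicontinuity of relative entropy give $\KL(P\|Q)\le\liminf D(W)\le r\alpha$.

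Let $\nu=\sqrt s/(2B)$. We have $\E|tX+\nu Y|\ge\E[y(tX+\nu Y)]$, so uniform integrability gives
\[
 \E_P|tX+\nu Y|\ge\sqrt s\,\bigl(t(1-\beta)+\nu\beta\bigr).
\]
On the other hand, apply \eqref{eq:dv} conditionally on $(Y,\sigma)$, and then Claim~\ref{cl:gauss}:
\[
 \E_P|tX+\nu Y|\le r\alpha+C+At^2(1-\beta)+B\nu^2\beta .
\]
Since $t\sqrt s=2At^2=2(r+C)$, these two inequalities rearrange to
\[
 r(1-\beta-\alpha)+\beta\Bigl(\frac s{4B}-C\Bigr)\le0 .
\]
Both terms are nonnegative, $r>0$, and $s/(4B)>C$. Hence $\beta=0$ and $\alpha=1$. \qed

\subsection{Proof of Lemma~\ref{lem:far}}

Let $\gamma$ be as in Lemma~\ref{lem:asymp}(a), and let $\eps=R_0-R=(h-\gamma)/(L-1)$. By \eqref{eq:gamma}, $\gamma_k=o(h)$ uniformly for $k\ge L/2$. In particular $0\le\eps\le1/L$ for large $L$.

Define a character $e$ of $W$ by $e_w=x_w$ for $w\in W_0$, and $e_w=yx_w$ otherwise. Let $D_e$ be the corresponding function $D$. Then $\E e_a\ge\eta$ for $a\in\Lambda$, and $D_e=D$ on subspaces of $W_0$.

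\paragraph{Step 1: a splitting tree.} Split $\Lambda$ into two nonempty parts according to the value of a linear functional, and recurse until only singletons remain. For a node $\Gamma$ of this tree, put
\[
 \Delta(\Gamma)=D_e(\spn\Gamma)-R\dim\spn\Gamma-\eps|\Gamma| .
\]
Let $\Gamma$ have children $\Gamma_0,\Gamma_1$ with $|\Gamma_0|\le|\Gamma_1|$, and let $I=\spn{\Gamma_0}\cap\spn{\Gamma_1}$. The splitting functional vanishes on the span of one child. On the span of the other it vanishes only within $W_0$. Hence $I\le W_0$. By \eqref{eq:super},
\[
 \Delta(\Gamma)\ge\Delta(\Gamma_0)+\Delta(\Gamma_1)+\bigl(R\dim I-D(I)\bigr),\qquad j(\Gamma)=j(\Gamma_0)+j(\Gamma_1)+\dim I,
\]
and $R\dim I-D(I)\ge0$. At a leaf, $\Delta\ge R_0-R-\eps=0$. At the root, $D_e(W)\le D(W_0)+\ln2$ gives $\Delta(\Lambda)\le\ln2-R-\eps L=\gamma$. So throughout the tree,
\begin{equation}\label{eq:tree}
 0\le\Delta(\Gamma)\le\gamma,\qquad D(I)\ge R\dim I-\gamma .
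\end{equation}

For each node choose a basis $\cB\subseteq\Gamma$ of $\spn\Gamma$. Let $P$ be the law of the character of $\spn\Gamma$ whose values on $\cB$ are independent with mean $\eta$. Let $K(\Gamma)$ be the relative entropy of $e_{\spn\Gamma}$ with respect to $P$. Since $\E\ln(1+\eta e_a)\ge R_0$,
\begin{equation}\label{eq:K}
 K(\Gamma)\le D_e(\spn\Gamma)-R_0|\cB|=\Delta(\Gamma)+\eps j(\Gamma)\le\gamma+j(\Gamma)/L .
\end{equation}

\paragraph{Step 2: intersections are small.} Put $\theta=\operatorname{artanh}\eta$. We claim that for large $L$, every internal node satisfies
\begin{equation}\label{eq:inter}
 \frac h{2L}\dim I\le\gamma+K(\Gamma_0)+\theta\sqrt{L\,K(\Gamma_0)} .
\end{equation}
Let $\cB$ and $P$ belong to $\Gamma_0$, so that $|\cB|\le L/2$, and let $D_P$ be the function $D$ under $P$. Add independent coordinates to reach an odd number $k\in[L/2,L/2+2)$. Then $I\le\cE_k$, so Lemma~\ref{lem:sym}(a) and \eqref{eq:product} give
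\[
 D_P(I)\le\Bigl(R_0-\frac{h-\gamma_k}{k-1}\Bigr)\dim I\le\Bigl(R-\frac h{2L}\Bigr)\dim I .
\]
Let $p$ be the density, with respect to uniform, of the restriction of $P$ to $I$. As a function on $\{\pm1\}^{\cB}$, it is the average of $\prod_{a\in\cB}(1+\eta e_a)$ over a coset of a fixed subgroup. So flipping one coordinate changes $\ln p$ by at most $2\theta$. The bounded differences inequality gives $\ln\E_Pe^{u(\ln p-\E_P\ln p)}\le u^2\theta^2L/4$ for all $u$. Using \eqref{eq:dv} and optimizing over $u$, we get
\[
 \E\ln p\le\E_P\ln p+\theta\sqrt{L\,K(\Gamma_0)}=D_P(I)+\theta\sqrt{L\,K(\Gamma_0)} .
\]
By data processing, $D(I)\le K(\Gamma_0)+\E\ln p$. Together with \eqref{eq:tree}, this proves \eqref{eq:inter}.

We now treat the two ranges of $\eta$ separately.

\paragraph{Case 1: $\eta\ge L^{-1/4}$.} If $j\ge1$, take a minimal node with $j(\Gamma)\ge1$. Then $\dim I\ge1$ and $K(\Gamma_0)\le\gamma$. Put $\zeta=1-\eta^2\le e^{-1/\sqrt L}$, and note that $\theta\le1/\zeta$. By \eqref{eq:gamma} and \eqref{eq:inter}, $\zeta/(4L)\le3\sqrt L\,\zeta^{L/4-1}$. This is false for large $L$.

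\paragraph{Case 2: $\eta<L^{-1/4}$.} We first show that for each fixed $\delta\in(0,1]$ there is a $c(\delta)>0$ such that, for large $L$ and every node,
\begin{equation}\label{eq:visible}
 j(\Gamma)\eta^2\ge\delta\quad\Longrightarrow\quad K(\Gamma)\ge c(\delta).
\end{equation}
Choose $m=\lceil\delta/\eta^2\rceil$ elements of $\Gamma\setminus\cB$, and let $Y$ be the sum of their signs $e_a$, divided by $m\eta$. Then $\E Y\ge1$. Each chosen element is a sum of at least three basis elements, and the sum of two chosen elements involves at least two. So $\E_PY\le\eta^2$ and $\E_PY^2\le1+1/\delta$. As $mR\le1$ for large $L$, Lemma~\ref{lem:tail}(a) applies uniformly. We can thus truncate $Y$ at a level depending only on $\delta$, so that its mean is at least $3/4$ in the configuration and at most $1/4$ under $P$. Pinsker's inequality gives \eqref{eq:visible}.

Suppose now that $j\eta^2\ge\delta$ along a subsequence. Decreasing $\delta$, we may assume that $\delta\le1$ and $3\sqrt\delta<c(1)$. Take a minimal node with $j(\Gamma)\eta^2\ge\delta$. By \eqref{eq:K}, $K(\Gamma_0)\le\gamma+\delta/s$. Here $\theta\sim\eta$, $h\to\ln2$ and $s\gamma\to0$, so \eqref{eq:inter} gives $\dim I/L\le3\sqrt\delta+o(1)$. Therefore
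\[
 K(\Gamma)\le\gamma+2\delta/s+\dim I/L<c(1)
\]
for large $L$, and \eqref{eq:visible} implies that $j(\Gamma)\eta^2<1$. But then \eqref{eq:K} gives $K(\Gamma)\le\gamma+1/s\to0$, whereas \eqref{eq:visible} gives $K(\Gamma)\ge c(\delta)$. This contradiction completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

Note that $\lambda=\Theta(\eta)$ and $1/L=O(\eta^2)$. Choose $\Gamma\subseteq\Lambda$, possibly empty, to maximize $40j(\Gamma)-|\Gamma|$. Put
\[
 m=|\Gamma|,\qquad V=\spn\Gamma,\qquad\Lambda'=\Lambda\setminus\Gamma,\qquad N=L-m .
\]
Then $m\le40j$, so $m\eta^2\to0$ and $N\sim L$. We first replace the signs indexed by $\Lambda'$ with independent signs, and then those indexed by $\Gamma$.

\paragraph{Step 1: counting relations.} Let $\cK=\{u\subseteq\Lambda':\Sigma(u)\in V\}$, a binary linear code of length $N$. The subcode supported in a set $J\subseteq\Lambda'$ has dimension $j(\Gamma\cup J)-j(\Gamma)\le|J|/40$. In particular, nonzero words have weight at least $40$.

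Edmonds' theorem \cite{Edm65} says that a matroid has $k$ disjoint bases if deleting any set $J$ lowers its rank by at most $|J|/k$. Hence $\cK$ has $40$ disjoint information sets. A word within distance $w$ of a given vector differs from it in at most $w/40$ places on one of these sets. For $1\le w\le N$, the number of such words is therefore at most
\begin{equation}\label{eq:count}
 40\sum_{i\le w/40}\binom{\dim\cK}i\le40\,(1+w/N)^{N/40}(N/w)^{w/40}\le40\,(eN/w)^{w/40}.
\end{equation}
(Bounds of this form appear in work on code sparsification \cite{KPS24}.)

\paragraph{Step 2: Fourier coefficients.} For an integer $z$, let $F_w(z)$ be the Fourier coefficient of $e^{\lambda|z+x_1+\dots+x_N|}$ at a set of size $w$. Then $F_0(z)\ge\cosh(\lambda z)\cosh^N\lambda\ge1$. The identity $e^{\lambda|v|}=2\cosh(\lambda v)-e^{-\lambda|v|}$ gives a decomposition $F_w=b_w-c_w$. By direct computation and by Parseval's identity, respectively,
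\begin{equation}\label{eq:coef}
 |b_w(z)|\le2\lambda^wF_0(z),\qquad|c_w(z)|\le\binom Nw^{-1/2}.
\end{equation}
For $w$ close to $N$ we need more. Fourier inversion of $e^{-\lambda|v|}$ on the integers gives
\[
 c_w(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh\lambda}{\cosh\lambda-\cos\vartheta}\,e^{\mathrm iz\vartheta}(\mathrm i\sin\vartheta)^w(\cos\vartheta)^{N-w}\,d\vartheta .
\]
The fraction is at most $2\sinh\lambda/\sin^2\vartheta$. So, uniformly in $z$,
\begin{equation}\label{eq:top}
 c_{N-2}(z),\ c_{N-1}(z)=O(\lambda/N),\qquad c_N(z)=O(\lambda/\sqrt N).
\end{equation}
For $z=o(\sqrt N)$, Laplace's method at $\vartheta=\pm\pi/2$ gives
\begin{equation}\label{eq:laplace}
 c_N(z)=\lambda\sqrt{\frac2{\pi N}}\Bigl(\cos\frac{\pi(N+z)}2+o(1)\Bigr).
\end{equation}
These estimates need only $\lambda\to0$ and $N\to\infty$. With $L$ in place of $N$, we have $Z_L^\oplus(\lambda)=F_0(0)+F_L(0)$. Since $t\sqrt{2/\pi}\,e^{-f(t)}=t\psi(t)$, this proves \eqref{eq:parity}.

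\paragraph{Step 3: the set $\Lambda'$.} Under $U$, conditioning on $x_V$ leaves exactly the Fourier terms indexed by $\cK$:
\[
 \E_U\bigl[e^{\lambda|S_\Lambda|}\bigm|x_V\bigr]=\sum_{u\in\cK}F_{|u|}(S_\Gamma)\,x_{\Sigma(u)} .
\]
We bound the terms with $u\ne\emptyset$ relative to $F_0(S_\Gamma)$, using \eqref{eq:count} and \eqref{eq:coef}. The $b$-terms contribute at most
\[
 80\sum_{w\ge40}(eN)^{w/40}\lambda^w=O(L^{-9}).
\]
Apply \eqref{eq:count} around both $0$ and $\one$. The $c$-terms with $3\le|u|\le N-3$ contribute at most
\[
 80\sum_{3\le w\le N/2}(eN/w)^{w/40}(w/N)^{w/2}\le80\sum_{3\le w\le N/2}(w/N)^{7w/16}=O(L^{-21/16}).
\]
At most one word of $\cK$ has weight $N-2$ or more. By \eqref{eq:top}, its $c$-term is $o(1/L)$ unless the word is $\Lambda'$ itself. Now apply \eqref{eq:dv} conditionally on $x_V$, and use $\ln(1+v)\le v$. We obtain
\begin{equation}\label{eq:sparse}
 \lambda\eta L\le D(W)+\E\ln F_0(S_\Gamma)-\mathbf 1[\Sigma(\Lambda)\in V]\cdot\E\Bigl[x_{\Sigma(\Lambda')}\frac{c_N(S_\Gamma)}{F_0(S_\Gamma)}\Bigr]+o(1/L).
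\end{equation}

We claim that the third term on the right, with its sign, is $\Xi+o(\eta^2)$. If $s_\infty=\infty$, it is $O(\eta^2/\sqrt s)$ by \eqref{eq:top}. Suppose that $s_\infty<\infty$. By Lemma~\ref{lem:tail}(a), $S_\Gamma/\sqrt L\to0$ in probability, and so $F_0(S_\Gamma)\to e^{f(t)}$ in probability. Also $\cos(\pi(N+S_\Gamma)/2)=\cos(\pi L/2)\,x_{\Sigma(\Gamma)}$. By \eqref{eq:top} and \eqref{eq:laplace}, the last expectation in \eqref{eq:sparse} equals
\[
 \cos(\pi L/2)\,\frac{t\psi(t)}L\,\E x_{\Sigma(\Lambda)}+o(1/L).
\]
If $\Sigma(\Lambda)=0$, then $\E x_{\Sigma(\Lambda)}=1$. Otherwise $|\E x_{\Sigma(\Lambda)}|\le\sqrt{2R}\to0$ by Pinsker's inequality. This proves the claim.

\paragraph{Step 4: the set $\Gamma$.} Since $m\le40j$, it remains to show that
\begin{equation}\label{eq:dense}
 \E\ln F_0(S_\Gamma)\le\ln Z_L(\lambda)+o(m\eta^2).
\end{equation}
We have $Z_L(\lambda)=\E F_0(T_m)$, so we may assume that $m\ge1$. Let $z_0\in\{0,1\}$ have the parity of $m$, and let $g(z)=F_0(z)/F_0(z_0)$ for $z\in m+2\mathbb Z$. This function is even and convex, so $g\ge1$. A direct calculation gives
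\[
 g(z+2)+g(z-2)=2\cosh(2\lambda)g(z)+k(z),\qquad k(z)=\frac{\kappa\Pr[|z+T_N|\le1]}{F_0(z_0)},
\]
where $\kappa=2\sinh2\lambda$ for even $L$, and $\kappa=2\sinh\lambda$ for odd $L$. By standard binomial estimates, $k(z)\le k(z_0)=O(\lambda/\sqrt L)$, and $k(z)\sim k(z_0)$ uniformly for $|z|\le(mL)^{1/4}$. Define $\theta>0$ by $2\cosh2\theta=2\cosh2\lambda+k(z_0)$. Then $\theta=\Theta(\eta)$.

We first bound $g$ from above. We have $g(z+2)+g(z-2)\le2\cosh(2\theta)g(z)$. Hence
\[
 \omega(z)=g(z+2)\cosh(\theta z)-g(z)\cosh(\theta(z+2))
\]
is nonincreasing. Since $\omega(-z-2)=-\omega(z)$, it is nonpositive for $z\ge0$. Thus $g(z)\le\cosh(\theta z)/\cosh(\theta z_0)$. Using $\ln\cosh v\le\min\{v^2/2,|v|\}$ and Lemma~\ref{lem:tail}(b), we get
\[
 \E\ln g(S_\Gamma)\le\tfrac12\theta^2(m-z_0^2)+o(m\eta^2).
\]

We next bound $g$ from below. For $|z|\le(mL)^{1/4}$, the second difference $g(z+2)-2g(z)+g(z-2)$ is at least $(4-o(1))\theta^2$. So in this range $g(z)\ge1+(\frac12-o(1))\theta^2(z^2-z_0^2)$. Values outside the range contribute at most $\E T_m^4/\sqrt{mL}=o(m)$ to $\E T_m^2$. As $g\ge1$ and $m\theta^2\to0$, it follows that
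\[
 \ln\E g(T_m)\ge\tfrac12\theta^2(m-z_0^2)-o(m\eta^2).
\]
The last two displays give \eqref{eq:dense}. \qed

\section{Comparison with Random Codes}\label{sec:compare}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
It suffices to consider sequences with $L\to\infty$ and $s\to s_\infty\in(2/\pi,\infty]$. For large $L$ we then have $\Rex>\Rrc>0$. If $s_\infty=\infty$, the corollary follows from \eqref{eq:goal}. If $L\not\equiv2\pmod4$, it follows from Theorem~\ref{thm:main}.

Suppose that $s_\infty<\infty$ and $L\equiv2\pmod4$, and let $t=t_{s_\infty}$. Applying \eqref{eq:parity} at the maximizers in \eqref{eq:rex} and \eqref{eq:rpar} gives
\[
 (L-2)\Rpar=(L-1)\Rex-t\psi(t)/L+o(1/L).
\]
Since $(L-1)\Rex=L\Rrc\to r(s_\infty)$, we obtain
\begin{align*}
 L^2(\Rpar-\Rrc)&\to2r(s_\infty)-t\psi(t)=t^2+t\psi(t)-2\ln(2\Phi(t)),\\
 L^2(\Rpar-\Rex)&\to r(s_\infty)-t\psi(t)=t^2/2-\ln(2\Phi(t)).
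\end{align*}
As functions of $t\ge0$, both limits vanish at $0$ with negative slope and tend to infinity. Their second derivatives, $2+t\psi''$ and $1-\psi'$, are positive. So each changes sign exactly once. The roots are $t\approx0.772$ and $t\approx1.028$, and we define $s_1$ and $s_2$ to be the corresponding values of $f'(t)^2$. Below these values the corollary follows from $\Rlin\le\Rpar$. Above them it follows from Theorem~\ref{thm:main}(i).
\end{proof}

\begin{thebibliography}{MRRSW20}\small
\bibitem[ACGM20]{ACGM20} P.~Ayre, A.~Coja-Oghlan, P.~Gao and N.~M\"uller. The satisfiability threshold for random linear equations. \emph{Combinatorica}, 2020.
\bibitem[Bli86]{Bli86} V.~Blinovsky. Bounds for codes in the case of list decoding of finite volume. \emph{Probl. Inf. Transm.}, 1986.
\bibitem[CGV13]{CGV13} M.~Cheraghchi, V.~Guruswami and A.~Velingker. Restricted isometry of Fourier matrices and list decodability of random linear codes. \emph{SIAM J. Comput.}, 2013.
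\bibitem[Edm65]{Edm65} J.~Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards B}, 1965.
\bibitem[ELM26]{ELM26} Y.~Epelbaum, T.~Leonov and J.~Mosheiff. Random linear codes do not satisfy the list decoding Elias bound. arXiv:2612.35046.
\bibitem[GHK11]{GHK11} V.~Guruswami, J.~H{\aa}stad and S.~Kopparty. On the list-decodability of random linear codes. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[GHSZ02]{GHSZ02} V.~Guruswami, J.~H{\aa}stad, M.~Sudan and D.~Zuckerman. Combinatorial bounds for list decoding. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem[GLM+22]{GLM22} V.~Guruswami, R.~Li, J.~Mosheiff, N.~Resch, S.~Silas and M.~Wootters. Bounds for list-decoding and list-recovery of random linear codes. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[GMR+22]{GMR22} V.~Guruswami, J.~Mosheiff, N.~Resch, S.~Silas and M.~Wootters. Threshold rates for properties of random codes. \emph{IEEE Trans. Inf. Theory}, 2022.
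\bibitem[HR16]{HR16} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem[IR90]{IR90} K.~Ireland and M.~Rosen. \emph{A Classical Introduction to Modern Number Theory}. Second edition, Springer, 1990.
\bibitem[KM26]{KM26} V.~M.~Kumar and G.~Mon. List decoding, linear hashing, and Furstenberg over $\F_q$. arXiv:2609.17020.
\bibitem[KPS24]{KPS24} S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. \emph{SODA}, 2024.
\bibitem[LW21]{LW21} R.~Li and M.~Wootters. Improved list-decodability of random linear binary codes. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem[MRRSW20]{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. \emph{FOCS}, 2020.
\bibitem[RY22]{RY22} N.~Resch and C.~Yuan. Threshold rates of code ensembles: Linear is best. arXiv:2205.01513.
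\bibitem[RYZ22]{RYZ22} N.~Resch, C.~Yuan and Y.~Zhang. Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery. arXiv:2210.07754.
\bibitem[Sam53]{Sam53} M.~R.~Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 1953.
\bibitem[Sch19]{Sch19} K.-U.~Schmidt. Asymptotically optimal Boolean functions. \emph{J. Combin. Theory Ser. A}, 2019.
\bibitem[Sil26]{Sil26} S.~Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570.
\bibitem[Woo13]{Woo13} M.~Wootters. On the list decodability of random linear codes with large error rates. \emph{STOC}, 2013.
\bibitem[YZ26]{YZ26} C.~Yuan and R.~Zhu. List size bounds for random linear codes: List decoding and average radius list decoding. arXiv:2609.01070.
\bibitem[ZP81]{ZP81} V.~Zyablov and M.~Pinsker. List cascade decoding. \emph{Probl. Inf. Transm.}, 1981.
\end{thebibliography}

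\appendix
\section{Proof of Claim~\ref{cl:gauss}}\label{app:gauss}

We use three values from a table of the normal distribution:
\[
 0.519<\psi(0.48)<0.52,\qquad\ln(2\Phi(0.48))<0.315,\qquad\E(G-1)_+<0.0834 .
\]
As $f'(0.48)<1<\sqrt s$, we have $t>0.48$. On $[0.48,\infty)$, both $\psi$ and $|\psi'|$ are less than $0.52$. Writing $\psi$ for $\psi(t)$, we have
\[
 \sqrt s=t+\psi,\qquad A=\frac12+\frac\psi{2t},\qquad C=\ln(2\Phi(t))-\frac{t\psi}2 .
\]

\paragraph{Two inequalities for the constants.} First, we claim that
\begin{equation}\label{eq:num1}
 5AC<s .
\end{equation}
This is equivalent to $4t^2+9t\psi-10\ln(2\Phi(t))>0$. At $0.48$ the left side exceeds $3.16-3.15$. From there on, its derivative is $8t-\psi+9t\psi'\ge3.32t-0.52>0$.

Second, convexity of $\psi$ and $|\psi'(t)|=\psi\sqrt s\ge\psi$ give
\[
 \ln(2\Phi(t))=\int_0^t\psi(z)\,dz\ge t\psi+t^2\psi/2 .
\]
So $C\ge t\psi(1+t)/2>0$, and $\kappa:=4C(A-\frac12)\ge1.48\psi^2$. Write $t=0.48+d$. Then $\psi\ge0.519-0.52d$, which gives $s\ge0.998+0.95d$. Using $\psi^2\ge2(0.519)\psi-0.519^2$, it also gives $\kappa\ge0.398-0.8d$. Hence $s+\kappa>1.362$. Since also $s>1$,
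\begin{equation}\label{eq:num2}
 s':=1+(0.362-\kappa)_+<s .
\end{equation}

Let $B=\max\{5A/4,\ s'/(4C)\}$. By \eqref{eq:num1} and \eqref{eq:num2}, $B<s/(4C)$. To prove the inequality, we may assume by symmetry and continuity that $u,v>0$. Put $\theta=v/u$ and $M(\theta)=\E|G+\theta|$.

\paragraph{Case 1: $\theta\le1$.} Let $\sigma=M(\theta)/M(0)>1$. Since $M'(0)=0$ and $M''=2\phi\le M(0)$, we have $\sigma\le1+\theta^2/2$. So $\sigma^2\le1+5\theta^2/4$.

The variables $|G+\theta|$ and $\sigma|G|$ have the same mean. Let $p_1$ and $p_2$ be their densities on $z\ge0$. Up to a constant,
\[
 \ln(p_1/p_2)=\ln\cosh(\theta z)-\tfrac12(1-\sigma^{-2})z^2 ,
\]
which is concave in $z^2$ and tends to $-\infty$. Thus $\{p_1\ge p_2\}$ is a bounded interval. Let $\ell$ be the affine function that agrees with $e^{uz}$ at its endpoints. Then $(e^{uz}-\ell)(p_1-p_2)\le0$ everywhere, and $\int\ell\cdot(p_1-p_2)=0$. Hence $\ln\E e^{u|G+\theta|}\le f(u\sigma)$.

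Finally, $f'(z)/z=1+\psi(z)/z$ is decreasing and equals $2A$ at $z=t$. So $f(z)-Az^2$ is maximized over $z\ge0$ at $t$, where it equals $C$. Therefore
\[
 f(u\sigma)\le C+Au^2\sigma^2\le C+Au^2+\tfrac54Av^2 .
\]

\paragraph{Case 2: $\theta\ge1$.} Let $\Delta(\theta)=\E(G-\theta)_+$, so that $M^2=\theta^2+4\theta\Delta+4\Delta^2$. We have $\Delta'=-\Pr[G>\theta]$ and $\Delta\le\Pr[G>\theta]/\theta$. Hence both $\Delta$ and $\theta\Delta$ decrease on $[1,\infty)$, and $M^2\le\theta^2+0.362$. Since $u\le v$,
\[
 (uM)^2\le v^2+0.362u^2\le s'v^2+\kappa u^2 .
\]
The function $z\mapsto|uz+v|$ is $u$-Lipschitz. Gaussian concentration and the inequality $z\le C+z^2/(4C)$ now give
\[
 \ln\E e^{|uG+v|}\le uM+\frac{u^2}2\le C+\frac{s'v^2+\kappa u^2}{4C}+\frac{u^2}2=C+Au^2+\frac{s'}{4C}v^2 .
\]
In both cases the bound is at most $C+Au^2+Bv^2$. \qed

\end{document}
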